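# Which Distributions Have a Safe Poisoning Budget for Linear Learners?

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning attack is called effective when it raises the test error by more than the fraction of data it injects. We ask which distributions have a *safe budget*: whichever bounded set the poison comes from, all sufficiently small attacks are ineffective. Consider two balanced classes $x=y(m+\xi)$ in dimension at least two, where the noise $\xi$ has a smooth positive density with mild decay. We prove that an unregularized linear learner has a safe budget for every class mean $m\ne0$ if and only if the noise is elliptical. With a ridge penalty, the condition is that the noise be spherical. The answer is the same for the SVM, logistic regression and every other Lipschitz convex loss in a natural class. For such noise, the optimal attack raises the error quadratically in the budget. For all other noise there are class means at which the increase is linear, and one repeated point on the clean decision boundary achieves an arbitrarily large slope. If the class proportions also vary, unregularized logistic regression always has a safe budget exactly when the noise is Gaussian.

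## 1 Introduction

An indiscriminate poisoning attack adds a small fraction of crafted examples to a training set in order to raise the error of the trained model [3, 10, 15]. Against linear models, the same attacks succeed on some datasets and barely affect others. Suya, Zhang, Tian and Evans [16] asked which properties of a distribution explain this, counting an attack as effective if the increase in risk exceeds the poisoning ratio. They solved the attacker's problem for a one-dimensional Gaussian mixture. From the solution they drew three indicators for general tasks: the class separation, the standard deviation and the size of the attacker's constraint set, each projected onto the clean weight vector.

The Gaussian mixture stands in there for a typical task. We ask whether it is typical: *which noise distributions can replace the Gaussian and still make small attacks ineffective?* One might expect the answer to involve tail conditions and to depend on the loss. It turns out to be an exact symmetry, and it is the same for all the losses we consider.

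**Contributions.** We define safe budgets and relate them to the gradient of the risk at the clean model (Section 3). Our main result determines all regular noise laws whose balanced mixtures have a safe budget for every class mean (Theorem 4.1). We then find the order of the optimal error increase on both sides of this classification. For Gaussian mixture noise, we show that failure at one class mean implies failure at almost every class mean (Theorem 4.3). Allowing unequal classes singles out the Gaussian itself (Theorem 4.5). Finally, we show that the projected indicators cannot detect a safe budget (Proposition 5.1).

The main technical step is a uniqueness theorem: in one dimension, the curves relating a learner's surrogate loss to its error determine the noise up to scale (Lemma B.2).

**Related Work.** The exact analysis in [16] assumes one dimension and weights $\pm1$. Its general upper bound, which builds on [15], tends to the clean surrogate loss as the budget vanishes. It therefore does not decide whether small attacks are effective. Lu et al. [14] characterize the parameters an attacker can reach, and recent papers solve high-dimensional models under prescribed corruptions [7, 8]. Other work exhibits distributions on which convex surrogates fail [2, 5], or gives sufficient conditions for them to tolerate corruption [17]. These results do not classify the noise laws that resist the optimal attack. Our attacks use two known tools, influence functions [9] and gradient cancellation [10, 14].

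It is classical that elliptical symmetry lets a misspecified convex loss find the right direction; see Li and Duan [13], and [11] for the SVM on Gaussian classes. This is the easy implication in Theorem 4.1. The closest converse we know is Eaton's characterization of spherical laws by linear conditional expectations [6]. Its hypothesis concerns all conditional expectations, whereas ours concerns the minimizers of one fixed loss. For the unregularized hinge loss, our loss–error curve is equivalent to the PELVE curve of risk theory [12]. Assa et al. [1] study how to construct a distribution from one such curve. Lemma B.2 proves uniqueness from the curves of both tails, for every admissible loss. Minimal classification losses have also been studied as data depths [4].

## 2 Preliminaries

Inputs lie in $\mathbb R^d$ with $d\ge2$, and labels lie in $\{-1,+1\}$. A model $\theta=(w,b)$ predicts $\operatorname{sgn}(w\cdot x+b)$. Its risk $R(\theta)$ is its error probability under the clean distribution $\mu_c$. The surrogate loss on a distribution $\mu$ is
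$$L(\theta;\mu)=\mathbb E_\mu\,\ell\big(y(w\cdot x+b)\big)+\tfrac\lambda2\|w\|^2,\qquad \lambda\ge0 .$$
The *clean model* $\theta_c=(w_c,b_c)$ minimizes $L(\cdot;\mu_c)$.

Throughout, $\ell$ is *admissible*: it is convex, nonincreasing and $\Lambda$-Lipschitz, tends to $0$ at $+\infty$, and is differentiable at $0$ with $\ell'(0)<0$. The hinge and logistic losses are admissible. We write $\psi$ for minus the right derivative of $\ell$. Thus $\psi$ is nonincreasing, takes values in $[0,\Lambda]$, and is continuous and positive at $0$.

A density $p$ is *regular* if it is positive, is $C^1$, and satisfies
$$p(x)+\|\nabla p(x)\|\le A(1+\|x\|)^{-d-3}$$
for some $A$. A task is regular if both labels have positive probability and both class densities are regular. A *noise* is a mean-zero random vector $\xi$ with a regular density. Its covariance $\Sigma$ is finite and positive definite. The noise is *spherical* if its law is invariant under orthogonal maps, and *elliptical* if $\Sigma^{-1/2}\xi$ is spherical.

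**Threat Model.** We use the distributional model of [16]. Given a budget $\epsilon$ and a bounded constraint set $\mathcal C$ of labeled points, the attacker chooses $\delta\in[0,\epsilon]$ and a distribution $\mu_p$ on $\mathcal C$. The victim returns a minimizer $\theta_p$ of $L(\theta;\mu_c)+\delta L(\theta;\mu_p)$. The *optimal error increase* is
$$\Delta(\epsilon,\mathcal C)=\sup_{\delta,\mu_p,\theta_p}R(\theta_p)-R(\theta_c).$$
We write $\mathcal B_\rho=\{(x,y):\|x\|\le\rho\}$. The constants $A,c>0$ may change from line to line. They depend on the task and the learner, but not on $\epsilon$ or $\rho$.

## 3 Defining Safe Poisoning Budgets

We first formalize the requirement that small attacks be ineffective.

**Definition 3.1 (Safe Budget).** A task *has a safe budget* for a learner if, for every bounded $\mathcal C$, there is $\epsilon_0>0$ such that $\Delta(\epsilon,\mathcal C)\le\epsilon$ for all $\epsilon\le\epsilon_0$.

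The following theorem, proven in Appendix A.2, describes the effect of small attacks.

**Theorem 3.2.** *Let $\mu_c$ be regular with $w_c\neq0$. Then the Hessian $H$ of $L(\cdot;\mu_c)$ at $\theta_c$ is positive definite, and the following hold.*

1. *For $\rho\ge1$, we have $\Delta(\epsilon,\mathcal B_\rho)\le A\epsilon\rho$. If $\nabla R(\theta_c)=0$, then $\Delta(\epsilon,\mathcal B_\rho)\le A(\epsilon\rho)^2$, so the task has a safe budget.*
2. *Let $\mu_p$ be the point mass at $(x,y)$, and put $z=y(x,1)$. If $\ell$ is differentiable at $\theta_c\cdot z$, then*
$$\lim_{\delta\downarrow0}\frac{R(\theta_p)-R(\theta_c)}{\delta}=v\cdot\big(\psi(\theta_c\cdot z)\,z-\lambda(w_c,0)\big),\qquad v=(v_w,v_b):=H^{-1}\nabla R(\theta_c).\tag{1}$$

**Remark 3.3.** Formula (1) is the usual influence function [9], applied to the risk. The learner makes the gradient of the surrogate vanish, while the attacker gains from the gradient of the risk. We must therefore find out when both vanish together.

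## 4 Characterizing Distributions with Safe Budgets

We first treat balanced classes and all admissible losses, and then let the class proportions vary.

### 4.1 Balanced Mixtures

For a noise $\xi$ and a class mean $m\ne0$, let $\mu_{m,\xi}$ be the task
$$y\ \text{uniform on }\{-1,+1\},\qquad x=y(m+\xi),$$
with $\xi$ independent of $y$. Gaussian noise gives the balanced Gaussian mixture with a common covariance. We do not assume that $\xi$ is symmetric.

**Theorem 4.1.** *Fix an admissible loss, $\lambda\ge0$ and a noise $\xi$. The following are equivalent.*

- *(i) For every $m\ne0$, the task $\mu_{m,\xi}$ has a safe budget.*
- *(ii) For every $m\neq0$, the clean model of $\mu_{m,\xi}$ satisfies $\nabla R(\theta_c)=0$.*
- *(iii) The noise is elliptical (when $\lambda=0$) or spherical (when $\lambda>0$).*

**Remark 4.2.** Appendix B.1 contains the proof. Condition (iii) does not involve the loss, so a noise satisfying (i) for one admissible loss satisfies it for all of them. This gives a form of the learner-agnostic property sought in [16].

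The main implication is (ii)⇒(iii). We show that (ii) forces all one-dimensional projections of $\xi$ to have the same curve of error against surrogate loss. A minimum principle then shows that the projections have the same law up to scale. The phenomenon is invisible when $d=1$, because the risk at $b=0$ is then locally constant in $w$.

The next theorem gives the size of the effect. Call $\xi$ a *Gaussian mixture noise* if it is a mixture of laws $\mathcal N(\zeta,S)$, with $(\zeta,S)$ ranging over a compact set of means and positive definite covariances. This includes every centered bounded random vector smoothed by an arbitrarily small Gaussian.

**Theorem 4.3.** *Fix the learner and $\xi$. For each $m\neq0$ there are $\epsilon_0,\rho_0>0$ such that the following hold for $\mu_{m,\xi}$, uniformly over $\epsilon\le\epsilon_0$ and $\rho\ge\rho_0$.*

1. *If (iii) holds, then $c\min(\epsilon\rho,1)^2\le\Delta(\epsilon,\mathcal B_\rho)\le A\min(\epsilon\rho,1)^2$.*
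2. *If $\nabla R(\theta_c)\ne0$, then $c\min(\epsilon\rho,1)\le\Delta(\epsilon,\mathcal B_\rho)\le A\min(\epsilon\rho,1)$.*

*In the second case, the slope (1) is unbounded above over points on the clean decision boundary. If $\xi$ is a Gaussian mixture noise that violates (iii), the second case holds for all $m$ in an open set of full Lebesgue measure.*

**Remark 4.4.** The proof is in Appendix B.2. Under (iii), an effective attack needs a budget of order at least $\rho^{-2}$. In the second case, arbitrarily small budgets are effective once $\rho$ exceeds a constant. By the last assertion, for Gaussian mixture noise violating (iii), this happens at arbitrarily large class separations.

### 4.2 Unbalanced Mixtures

Now consider the tasks
$$\mathbb P(y=+1)=\pi\in(0,1),\qquad x=ym+\xi,\tag{2}$$
again with $\xi$ independent of $y$.

**Theorem 4.5.** *For logistic regression with $\lambda=0$, the task (2) has a safe budget for every $m\ne0$ and every $\pi$ if and only if $\xi$ is Gaussian.*

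**Remark 4.6.** The proof is in Appendix B.3. With unequal classes, the attacker can exploit a misplaced threshold even when the learned direction is correct. Elliptical symmetry is therefore no longer enough.

## 5 Discussion on Implications

**Projected indicators.** The single poisoning point in Theorem 4.3 lies on the clean decision boundary, so it fits in a constraint set of projected size zero. It may, however, have a large norm. The next result, proven in Appendix D, fixes the point in advance.

**Proposition 5.1.** *Fix a learner, a mean $m\ne0$, a nonzero $x_0\perp m$ and $K>0$. There is a noise $\xi$ with identity covariance such that:*

1. *$\mu_{m,\xi}$ has the same clean model, and the same joint law of $(w_c\cdot x,y)$, as the task with noise $\mathcal N(0,I)$;*
2. *the slope (1) at $(x_0,+1)$ exceeds $K$.*

The two tasks have the same base error and, for any common constraint set, the same three indicators of [16]. Only the Gaussian task has a safe budget. This is compatible with the empirical correlations reported there, which concern a fixed budget of 3%.

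**Regularization.** A ridge penalty can remove a safe budget. For $\xi\sim\mathcal N(0,\Sigma)$, the unpenalized loss at $b=0$ is decreasing in $w\cdot m$ and nondecreasing in $w^\top\Sigma w$. Hence $(\beta\Sigma+\lambda I)w_c=\alpha m$ for some $\alpha>0$ and $\beta\ge0$. The risk is stationary exactly when $\Sigma w_c$ is parallel to $m$. For $\lambda>0$, the task therefore has a safe budget exactly when $m$ is an eigenvector of $\Sigma$. Whitening by the clean within-class covariance restores a safe budget for every $m$.

## 6 Limitations

Our results concern population losses, and their constants depend on the task. They do not predict the error increase on a particular benchmark, nor bound the slope in terms of a distance from ellipticity. We assume densities with full support and Lipschitz losses, which excludes the squared hinge and exponential losses. Theorem 4.5 covers only logistic regression, and the vulnerable tasks in its proof have nearby class means.

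## References

[1] H. Assa, L. Lin, R. Wang. Calibrating distribution models from PELVE. *North American Actuarial Journal*, 2024.

[2] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

[3] B. Biggio, B. Nelson, P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.

[4] A. Castellanos, P. Mozharovskyi. Data depth as a risk. arXiv:2507.08518, 2025.

[5] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.

[6] M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 1986.

[7] D. Flynn, H. Yaron Goldhirsh, J. P. Keating, I. Seroussi. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

[8] I. Halder, R. Dey, C. Pehlevan. A solvable theory of pre-training data poisoning: Regime-dependent scaling exponents. arXiv:2609.32288, 2026.

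[9] P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

[10] P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2022.

[11] J.-Y. Koo, Y. Lee, Y. Kim, C. Park. A Bahadur representation of the linear support vector machine. *JMLR*, 2008.

[12] H. Li, R. Wang. PELVE: Probability equivalent level of VaR and ES. *Journal of Econometrics*, 2023.

[13] K.-C. Li, N. Duan. Regression analysis under link violation. *Annals of Statistics*, 1989.

[14] Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.

[15] J. Steinhardt, P. W. Koh, P. Liang. Certified defenses for data poisoning attacks. *NeurIPS*, 2017.

[16] F. Suya, X. Zhang, Y. Tian, D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? *NeurIPS*, 2023.

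[17] K. Talwar. On the error resistance of hinge loss minimization. *NeurIPS*, 2020.

## A Proofs of Main Results in Section 3

### A.1 Smoothness of the Loss and the Risk

Write $F=L(\cdot;\mu_c)$, and let $\pi_y$ and $p_y$ be the class probabilities and densities. For the hinge loss, the Hessian computation below appears in [11].

**Lemma A.1.** *For a regular task, $F$ is coercive. On $\{w\neq0\}$, both $F$ and $R$ are $C^2$, the Hessian of $F$ is positive definite, and*
$$\nabla R(\theta)=-\frac1{\|w\|}\int_{w\cdot x+b=0}(x,1)\,(\pi_+p_+-\pi_-p_-)(x)\,dS(x).\tag{3}$$

*Proof.* Put $z=y(x,1)$. Convexity gives $\ell(t)\ge\psi(0)t_-$, where $t_\pm=\max(\pm t,0)$. Since $\mathbb E(\theta\cdot z)_->0$ for all $\theta\ne0$, the function $F$ is coercive.

Let $q$ be continuous with $|q(x)|\le A(1+\|x\|)^{-d-2}$. Near a given $w\ne0$ we may assume $w_1>0$. Writing $x=(x_1,x')$, the halfspace $w\cdot x+b<r$ is $x_1<(r-b-w'\cdot x')/w_1$. Differentiating this limit of integration gives
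$$\nabla_\theta\int_{w\cdot x+b<r}q\,dx=-\frac1{\|w\|}\int_{w\cdot x+b=r}(x,1)\,q\,dS.\tag{4}$$
The differentiated integrand is at most $A(1+\|x'\|)^{-d-1}$, uniformly in $r$ and locally uniformly in $\theta$. This justifies (4) and shows that its right side is continuous in $\theta$ and bounded in $r$. For $q=p_y$, the same bound holds after a second differentiation. Hence $R$ is $C^2$ and satisfies (3).

Write $\psi(t)=\nu((t,\infty))$, where $\nu$ is a finite measure with $\nu(\{0\})=0$ and $\nu((0,\infty))>0$. For $w\ne0$ the margin $\theta\cdot z$ has a density, so
$$\nabla F=\lambda(w,0)-\mathbb E[\psi(\theta\cdot z)z]=\lambda(w,0)-\int\mathbb E[z;\ \theta\cdot z<r]\,\nu(dr).$$
By (4) and dominated convergence, $F$ is $C^2$ with
$$\nabla^2F=\lambda\operatorname{diag}(I,0)+\frac1{\|w\|}\int\sum_y\pi_y\int_{y(w\cdot x+b)=r}(x,1)(x,1)^\top p_y\,dS\ \nu(dr).\tag{5}$$
For $r>0$, no nonzero affine function vanishes on both hyperplanes $w\cdot x+b=\pm r$. So (5) is positive definite. ∎

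### A.2 Proof of Theorem 3.2

By Lemma A.1, $F(\theta)\ge F(\theta_c)+c\|\theta-\theta_c\|^2$ on a ball around $\theta_c$ that avoids $w=0$. On this ball, $L(\cdot;\mu_p)$ is $A\rho$-Lipschitz for every $\mu_p$ on $\mathcal B_\rho$. Within the ball, the poisoned objective therefore exceeds its value at $\theta_c$ whenever $\|\theta-\theta_c\|>A\epsilon\rho/c$. If $\epsilon\rho$ is below a fixed constant, convexity gives $\|\theta_p-\theta_c\|\le A\epsilon\rho/c$ for every minimizer. Part 1 then follows by Taylor expansion of $R$. For larger $\epsilon\rho$, it follows from $\Delta\le1$.

For part 2, we now know that $\theta_p-\theta_c=O(\delta)$. Optimality gives
$$\nabla F(\theta_p)=\delta\big(\psi_\delta z-\lambda(w_p,0)\big),\qquad -\psi_\delta\in\partial\ell(\theta_p\cdot z).$$
Differentiability at $\theta_c\cdot z$ implies $\psi_\delta\to\psi(\theta_c\cdot z)$. The left side equals $H(\theta_p-\theta_c)+o(\delta)$. Solving for $\theta_p-\theta_c$ and expanding $R$ gives (1). ∎

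## B Proofs of Main Results in Section 4

For $\mu_{m,\xi}$ the margin is $w\cdot(m+\xi)+yb$, so $F$ and $R$ are even in $b$. We abbreviate $F(w,0)$ and $R(w,0)$ to $F(w)$ and $R(w)$. The derivative of $F$ at $w=0$ in direction $m$ is $-\psi(0)\|m\|^2<0$. Convexity and Lemma A.1 thus give a unique clean model $(w_c,0)$, with $w_c\ne0$. By evenness, $\partial_bR(\theta_c)=0$ and $H$ is block diagonal. We call its weight block $H_w$.

### B.1 Proof of Theorem 4.1

We need two lemmas about real random variables, both proven in Appendix C. Call $X$ a *scalar noise* if it has mean zero, finite variance and a positive density. For $x>0$, define
$$V_X(x)=\min_{t\in\mathbb R}\ \mathbb E\,\ell\big(t(x-X)\big)+\tfrac\lambda2t^2.\tag{6}$$

**Lemma B.1.** *For a scalar noise $X$, the minimizer $t$ in (6) is unique and positive, and it satisfies*
$$\mathbb E\big[\psi(t(x-X))\,(x-X)\big]=\lambda t.$$
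*The function $V_X$ is a decreasing bijection from $(0,\infty)$ onto $(0,\ell(0))$.*

We may therefore define the *loss–error curve* $\Gamma_X$ on $(0,\ell(0))$ by
$$\Gamma_X(V_X(x))=\mathbb P(X>x).$$

**Lemma B.2.** *Let $X,Y$ be scalar noises with $\Gamma_X=\Gamma_Y$ and $\Gamma_{-X}=\Gamma_{-Y}$. Then $Y$ has the law of $aX$ for some $a>0$. If $\lambda>0$, then $a=1$.*

*Proof of Theorem 4.1.*

**(i)⇔(ii).** Theorem 3.2 shows that (ii) implies (i). Conversely, suppose $\nabla R(\theta_c)\neq0$ for some $m$. Then $v_b=0$ and $v_w\ne0$. The risk is invariant under positive scaling, so
$$w_c^\top H_wv_w=w_c\cdot\nabla R(w_c)=0.$$
Hence $v_w$ is not parallel to $w_c$. For $x\perp w_c$, the slope (1) at $(x,+1)$ is $\psi(0)\,v_w\cdot x-\lambda v_w\cdot w_c$, which is unbounded above. Any point with slope greater than $1$ shows that the task has no safe budget.

**(iii)⇒(ii).** Here $w\cdot\xi$ has the law of $\sqrt{w^\top\Sigma w}\,Z$ for a fixed $Z$ with a positive continuous density. Either $\lambda=0$ or $\Sigma$ is a multiple of $I$, so $F(w)$ depends only on $w\cdot m$ and $w^\top\Sigma w$. It is strictly decreasing in the first quantity when the second is fixed and positive. By Cauchy–Schwarz, $w_c$ is a positive multiple of $\Sigma^{-1}m$. It therefore minimizes
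$$R(w)=\mathbb P\Big(Z<-\frac{w\cdot m}{\sqrt{w^\top\Sigma w}}\Big),\tag{7}$$
and $\nabla R(\theta_c)=0$.

**(ii)⇒(iii).** For $u\ne0$ and $s>0$, put
$$V(u,s)=\min_t\ \mathbb E\,\ell\big(t(s+u\cdot\xi)\big)+\tfrac\lambda2t^2\|u\|^2,\qquad D(u,s)=\mathbb P(s+u\cdot\xi<0).$$
Both functions are invariant under positive scaling of $(u,s)$. For a unit vector $u$, the variable $X_u=-u\cdot\xi$ is a scalar noise, with $V(u,s)=V_{X_u}(s)$ and $D(u,s)=\mathbb P(X_u>s)$.

The function $D$ is $C^1$ by (4). The minimizer $t=t(u,s)>0$ is unique, and is continuous in $(u,s)$ because the objective is jointly continuous and convex in $t$. Put $W=\psi(t(s+u\cdot\xi))$, so that $\mathbb EW>0$. By the envelope theorem, $V$ is $C^1$ with
$$\partial_sV=-t\,\mathbb EW,\qquad \nabla_uV=-t\,\mathbb E[W\xi]+\lambda t^2u.$$

We now choose a class mean for which $tu$ is the clean weight. Let
$$m=m(u,s)=\frac{\lambda tu-\mathbb E[W\xi]}{\mathbb EW}.$$
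Stationarity in $t$ reads $\mathbb E[W(s+u\cdot\xi)]=\lambda t\|u\|^2$. This gives $u\cdot m=s$, so $m\ne0$ and $W=\psi(tu\cdot(m+\xi))$. The definition of $m$ gives $\mathbb E[W(m+\xi)]=\lambda tu$. This is the optimality condition for $w_c=tu$ in the task $\mu_{m,\xi}$.

Near $u$, the risk of that task is $w\mapsto D(w,w\cdot m)$. By (ii) and scale invariance, its gradient vanishes at $u$. Together with the formulas for $V$, this yields
$$\nabla_uD+m\,\partial_sD=0,\qquad \nabla_uV+m\,\partial_sV=0\tag{8}$$
at every $(u,s)$.

Fix $r\in(0,\ell(0))$ and define $s_r(u)$ by $V(u,s_r(u))=r$. By the implicit function theorem and the second identity in (8), $\nabla s_r(u)=m(u,s_r(u))$. By the first identity, $u\mapsto D(u,s_r(u))$ has zero gradient. It is constant, since $\mathbb R^d\setminus\{0\}$ is connected.

Thus $\Gamma_{X_u}$ is the same for all unit vectors $u$. Since $-X_u=X_{-u}$, Lemma B.2 applies to any two projections.

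If $\lambda>0$, all unit projections have the same law. The characteristic function of $\xi$ is then radial, so $\xi$ is spherical. If $\lambda=0$, the projections have the same law up to scale. The unit projections of $\Sigma^{-1/2}\xi$ all have variance one, so they have the same law, and $\xi$ is elliptical. ∎

### B.2 Proof of Theorem 4.3

The upper bounds follow from Theorem 3.2 and $\Delta\le1$. The claim about the slope was shown in the proof of (i)⇔(ii).

**Lower bounds.** Fix a unit vector $e\perp w_c$, and let $F_\epsilon(w)=F(w)+\frac{\epsilon\lambda}2\|w\|^2$. The $C^1$ function
$$(a,s,\epsilon)\mapsto(w_c+se)\cdot\nabla F_\epsilon\big(a(w_c+se)\big)$$
vanishes at $(1,0,0)$, where its derivative in $a$ is $w_c^\top H_ww_c>0$. For small $s,\epsilon>0$, the implicit function theorem gives a zero with $a=1+O(s+\epsilon)$. Put $w=a(w_c+se)$ and $g=\nabla F_\epsilon(w)$. Then $g\perp w$ and $\|g\|\le A(s+\epsilon)$.

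Let $x=g/(\epsilon\psi(0))$. Take $\delta=\epsilon$, and let $\mu_p$ put equal mass on $(x,+1)$ and $(-x,-1)$. Both points have margin zero at $(w,0)$. The gradient of the poisoned objective there is $(g-\epsilon\psi(0)x,\,0)=0$. By convexity and Lemma A.1, $(w,0)$ is its unique minimizer.

For $\rho\ge\rho_0$ and $s=c\min(\epsilon\rho,1)$, with $\rho_0$ large and $c$ small, we have $\|x\|\le\rho$. Therefore
$$\Delta(\epsilon,\mathcal B_\rho)\ge R(w_c+se)-R(w_c).$$
In case 2, take $e$ along $\nabla R(w_c)$, which is orthogonal to $w_c$. The right side is then at least $cs$. In case 1, the ratio in (7) is a positive constant times the cosine of the angle between $w$ and $w_c$ in the inner product given by $\Sigma$. It falls by at least $cs^2$. Since $Z$ has a positive continuous density, the risk rises by at least $cs^2$.

**Almost every class mean.** If $h$ is $\ell$ or the indicator of $(-\infty,0)$, the function
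$$\tilde h(\alpha,\beta)=\int h(t)\,(2\pi\beta)^{-1/2}e^{-(t-\alpha)^2/(2\beta)}\,dt$$
is holomorphic on $\mathbb C\times\{\operatorname{Re}\beta>0\}$. The unpenalized loss and the risk both have the form $\mathbb E\,\tilde h(w\cdot(m+\zeta),w^\top Sw)$. Since $(\zeta,S)$ ranges over a compact set, both extend holomorphically near every real $(w,m)$ with $w\ne0$.

By the analytic implicit function theorem, $w_c$ is real analytic in $m$ on $\mathbb R^d\setminus\{0\}$. So is $\nabla R(w_c)$. By Theorem 4.1, this last function is not identically zero. Its domain is connected, so its zero set is relatively closed and has measure zero. ∎

### B.3 Proof of Theorem 4.5

If $\xi$ is Gaussian, the log-odds are affine with weight $2\Sigma^{-1}m\neq0$. They minimize the logistic loss and give the Bayes classifier. So $\nabla R(\theta_c)=0$, and Theorem 3.2 gives a safe budget.

Suppose $\xi$ is not Gaussian. When $\lambda=0$, invertible linear maps of the inputs preserve safe budgets, so we may assume $\Sigma=I$. Let $p$ be the density of $\xi$. Choose a unit vector $u$ such that the density $q$ of $u\cdot\xi$ is not standard normal. Then $q'(\tau)+\tau q(\tau)$ is continuous and not identically zero. Regularity gives $q+|q'|\le A(1+|\tau|)^{-4}$, and integration by parts gives
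$$\int\tau\big(q'(\tau)+\tau q(\tau)\big)\,d\tau=-1+1=0.$$
We can therefore fix $\tau$ with $\tau(q'(\tau)+\tau q(\tau))<0$.

Take $m=su$ and $\pi=(1-s\tau)/2$, and let $s\downarrow0$. The expected logistic loss is jointly $C^2$ in $(\theta,s)$ near the origin. Its gradient at $\theta=0$ is $-\frac s2(u,-\tau)$, and its Hessian in $\theta$ at $(\theta,s)=(0,0)$ is $\frac14I$. The implicit function theorem gives
$$\theta_c=2s(u,-\tau)+o(s),\qquad H\to\tfrac14I.$$
In particular, the decision boundary converges to $u\cdot x=\tau$. Moreover,
$$\frac{\pi p(x-su)-(1-\pi)p(x+su)}s\longrightarrow-u\cdot\nabla p(x)-\tau p(x)$$
locally uniformly, and the quotient is bounded in absolute value by $A(1+\|x\|)^{-d-3}$. Dominated convergence in (3) gives
$$\nabla R(\theta_c)\to\frac12\int_{u\cdot x=\tau}(x,1)\,(u\cdot\nabla p+\tau p)\,dS .$$
Hence $u\cdot v_w\to2\tau(q'(\tau)+\tau q(\tau))<0$.

Fix $s$ so small that $u\cdot v_w<0<u\cdot w_c$. The slope (1) at the point $(-\rho u,+1)$ is
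$$\psi(b_c-\rho\,u\cdot w_c)\,(v_b-\rho\,u\cdot v_w),$$
which tends to $+\infty$ with $\rho$. This task has no safe budget. ∎

## C Proofs of Technical Lemmas Used in Appendix B.1

### C.1 Proof of Lemma B.1

Put $M=x-X$, and let $J(t)$ be the objective in (6). It is convex and differentiable, with $J'(t)=\lambda t-\mathbb E[\psi(tM)M]$. We have $J'(0)=-\psi(0)x<0$ and
$$J(t)\ge\psi(0)\,t\,\mathbb E(X-x)_+\qquad(t>0).\tag{9}$$
So minimizers exist and are positive, and $0<V_X(x)<\ell(0)$.

Take $r>0$ in the support of $\nu$. For $0<t<t'$, the product $(\psi(tM)-\psi(t'M))M$ is nonnegative, and it is positive when $r/t'<M<r/t$. Thus $J'$ is strictly increasing on $(0,\infty)$, and the minimizer is unique. The envelope theorem gives $V_X'(x)=-t\,\mathbb E\psi(tM)<0$.

As $x\to\infty$, the choice $t=x^{-1/2}$ shows that $V_X(x)\to0$. As $x\to0$, the minimizer stays bounded by (9). Jensen's inequality then gives $V_X(x)\ge\ell(tx)\to\ell(0)$. ∎

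### C.2 Proof of Lemma B.2

Let $f$ be the increasing homeomorphism of $\mathbb R$ that carries the law of $X$ to that of $Y$, and realize $Y=f(X)$. We show that $f$ is linear.

Given $x>0$, choose $y>0$ with $V_Y(y)=V_X(x)$. Then $\mathbb P(Y>y)=\mathbb P(X>x)$, so $y=f(x)$. Thus
$$f(x)>0\quad\text{and}\quad V_Y(f(x))=V_X(x)\qquad(x>0).\tag{10}$$
The hypotheses and the conclusion are unchanged if we *swap* $(X,Y)$ to $(Y,X)$, or *reflect* it to $(-X,-Y)$. Reflection shows that $f(x)<0$ for $x<0$, so $f(0)=0$.

**Step 1: A mean value inequality.** Fix $x>0$, let $t$ be the minimizer for $V_X(x)$, and put $W(s)=\psi(t(x-s))$. This function is nonnegative, nondecreasing and positive near $x$. It lies in $[\psi(0),\Lambda]$ on $[x,\infty)$. We claim that
$$\mathbb E[W(X)(x-X)]=\lambda t,\qquad \mathbb E[W(X)(f(x)-Y)]\ge\lambda t.\tag{11}$$
The equality is Lemma B.1. For the inequality, let $t'>0$ be the minimizer for $V_Y(f(x))$. By convexity,
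$$\ell\big(t'(f(x)-Y)\big)\ge\ell\big(t(x-X)\big)-W(X)\big[t'(f(x)-Y)-t(x-X)\big],$$
$$\tfrac\lambda2t'^2\ge\tfrac\lambda2t^2+\lambda t(t'-t).$$
Adding, taking expectations and using the equality in (11), we obtain
$$V_Y(f(x))\ge V_X(x)-t'\big(\mathbb E[W(X)(f(x)-Y)]-\lambda t\big).$$
The claim now follows from (10).

**Step 2: If $\lambda=0$, then $f(s)/s$ converges in $[0,\infty]$ as $s\to\infty$.** Let
$$a=\liminf_{s\to\infty}\frac{f(s)}s,\qquad T(N)=\frac{\mathbb E[Y;X>N]}{\mathbb E[X;X>N]}.$$
We first show that $T(N)\to a$. Clearly $\liminf T\ge a$, so we may assume $a<\infty$.

Fix $\eta>0$ and put $k(s)=f(s)-(a+\eta)s$. Then $B_N:=-\min_{[0,N]}k\to\infty$. For large $N$, the minimum is attained at some $x\in(0,N]$. With $W$ the weight for this $x$, (11) gives
$$\mathbb E[W(X)(k(X)+B_N)]\le0.$$
On $\{X<0\}$ the integrand is at least $-W(0)|k(X)|$. On $\{0\le X\le N\}$ it is at least $W(0)(k(X)+B_N)$. So the contribution of $\{X\le N\}$ is at least
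$$W(0)\big(B_N\,\mathbb P(0\le X\le N)-\mathbb E|k(X)|\big),$$
which is nonnegative for large $N$. It follows that $\mathbb E[W(X)k(X);X>N]\le0$.

For large $N$ we also have $f(s)\ge(a-\eta)s$ for all $s>N$. The bounds on $W$ then give
$$\begin{aligned}\psi(0)\,\mathbb E[Y-(a-\eta)X;X>N]&\le\mathbb E[W(X)(k(X)+2\eta X);X>N]\\&\le2\eta\Lambda\,\mathbb E[X;X>N].\end{aligned}$$
Thus $\limsup T\le a+2\eta\Lambda/\psi(0)$ for every $\eta>0$, and $T\to a$.

After swapping, the same statement says that $1/T$ tends to $\liminf s/f(s)$. So $T$ also tends to $\limsup f(s)/s$, and the two limits agree.

**Step 3: If $\lambda>0$, then $f(s)/s\to1$ as $s\to\infty$.** For $x>0$, define
$$V_0(x)=\min_z\ \ell(z)+\frac{\lambda z^2}{2x^2}.$$
The minimizer is positive, so $V_0$ is strictly decreasing and less than $\ell(0)$. Jensen's inequality gives $V_Y\ge V_0$.

Fix $\eta\in(0,1)$. Let $x'=(1-\eta)^2x\ge1$, and let $z$ be the minimizer for $V_0(x')$. Since $\ell(0)-\Lambda z\le\ell(z)\le V_0(1)$, we have $z\ge z_0$ for a constant $z_0>0$. Put
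$$t=\frac z{(1-\eta)x}=\frac{(1-\eta)z}{x'}.$$
Then $t(x-X)=z-t(X-\eta x)$, and so
$$V_X(x)\le\ell(z)+\Lambda t\,\mathbb E(X-\eta x)_++\tfrac\lambda2t^2.$$
Finite variance gives $\mathbb E(X-\eta x)_+=o(1/x)$. Since $t\ge z_0/x$, the middle term is $o(t^2)$. Hence $V_X(x)\le V_0(x')$ for large $x$.

By (10), $V_0(f(x))\le V_Y(f(x))\le V_0(x')$, so $f(x)\ge(1-\eta)^2x$. This proves $\liminf f(x)/x\ge1$. Swapping gives $\limsup f(x)/x\le1$.

**Step 4: A minimum principle.** By Steps 2 and 3 and reflection, the limits $a_\pm=\lim_{s\to\pm\infty}f(s)/s$ exist in $[0,\infty]$. Swapping inverts them and reflection exchanges them. We may therefore assume that $a:=a_-$ is finite and that $a\le a_+$. If $\lambda>0$ then $a=1$, so in all cases $(1-a)\lambda=0$.

Now put $k(s)=f(s)-as$. Then
$$k(0)=0,\qquad \mathbb Ek(X)=0,\qquad \liminf_{|s|\to\infty}k(s)/|s|\ge0.$$
For $\eta>0$, the function $k(s)+\eta|s|$ therefore attains a minimum $c_\eta\le0$. Let
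$$h(s)=k(s)+\eta|s|-c_\eta\ge0.$$
We claim that, for $I=(0,\infty)$ or for $I=(-\infty,0)$,
$$\mathbb E[h(X);X\in I]\le\eta\,\mathbb E|X|.\tag{12}$$
Let $x$ be a zero of $h$ of smallest absolute value. There are three cases.

*Case $x=0$.* Here $c_\eta=0$ and $\mathbb Eh(X)=\eta\,\mathbb E|X|$, so (12) holds.

*Case $x>0$.* By (11),
$$\mathbb E[W(X)(k(X)-k(x))]\le(a-1)\lambda t=0,\qquad \mathbb E[W(X)(X-x)]\le0.$$
Since $|X|-x=(X-x)+2X_-$ and $2\mathbb EX_-=\mathbb E|X|$, we get
$$\mathbb E[W(X)h(X)]\le2\eta\,\mathbb E[W(X)X_-]\le\eta\,W(0)\,\mathbb E|X|.$$
If $W(0)=0$, then $h$ vanishes on a neighborhood of $x$, because $h$ is continuous and both $W$ and the density of $X$ are positive there. This contradicts the choice of $x$. So $W(0)>0$. As $W\ge W(0)$ on $(0,\infty)$, (12) holds for that interval.

*Case $x<0$.* Apply Step 1 to the pair $(-Y,-X)$ at the point $-f(x)$. This gives $t>0$ and a nonincreasing weight $W(s)=\psi(t(f(s)-f(x)))$, positive near $x$, with
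$$\mathbb E[W(X)(Y-f(x))]=\lambda t,\qquad \mathbb E[W(X)(X-x)]\ge\lambda t.$$
Since $a\ge0$, we have $\mathbb E[W(X)(k(X)-k(x))]\le(1-a)\lambda t=0$. Using $|X|-|x|=-(X-x)+2X_+$, we again get
$$\mathbb E[W(X)h(X)]\le\eta\,W(0)\,\mathbb E|X|.$$
As before $W(0)>0$, and (12) holds for $I=(-\infty,0)$.

Finally, let $\eta\downarrow0$ along a sequence on which $I$ is the same. Then $c_\eta\downarrow c_0:=\inf k$, and (12) implies
$$\mathbb E[k(X);X\in I]-c_\eta\,\mathbb P(X\in I)\le\eta\,\mathbb E|X|.$$
So $c_0$ is finite and $\mathbb E[k(X)-c_0;X\in I]\le0$. Hence $k=c_0$ on $I$, and continuity at $0$ gives $c_0=0$. Thus $k\ge0$ and $\mathbb Ek(X)=0$, which forces $k\equiv0$. We conclude that $f(s)=as$, where $a>0$ because $f$ is strictly increasing. ∎

## D Proof of Proposition 5.1

After an orthogonal change of coordinates, $m=se_1$ and $x_0=-\gamma e_2$ with $s,\gamma>0$. Let $G\sim\mathcal N(0,I)$. By Appendix B.1, the Gaussian task has clean weight $te_1$ for some $t>0$. Put $W(r)=\psi(t(s+r))$.

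Since $W$ is bounded and has different limits at $\pm\infty$, the functions $1$, $r$ and $W(r)$ are linearly independent modulo null sets. So the linear map
$$g\mapsto\big(\mathbb Eg(G_1),\ \mathbb E[G_1g(G_1)],\ \mathbb E[W(G_1)g(G_1)]\big)\tag{13}$$
sends $C_c^\infty(\mathbb R\setminus\{-s\})$ onto $\mathbb R^3$. Fix three functions in this space whose images form a basis.

Fix $B>0$. Take a smooth bump of height $B$ and width $\eta$ with its peak at $-s$. Subtract a combination of the three functions so that (13) vanishes, and call the result $g_\eta$. The coefficients are $O(\eta)$. Thus $g_\eta(-s)=B$, while $g_\eta\to0$ boundedly at every other point as $\eta\to0$. For small $\eta$, define
$$\xi=\Big(G_1,\ \sqrt{1-\mathbb Eg_\eta(G_1)^2}\;G_2+g_\eta(G_1),\ G_3,\dots,G_d\Big).$$
Its density is regular. The first two entries of (13) vanish, so it has mean zero and identity covariance. The third entry vanishes, so $te_1$ still satisfies the clean optimality condition. The first coordinate is unchanged, which proves part 1.

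Let $\varphi$ be the standard normal density. By (3),
$$\nabla R(te_1)=-\frac{\varphi(s)}t\,\mathbb E[m+\xi\mid G_1=-s]=-\frac{\varphi(s)B}t\,e_2 .$$
The weight block of (5) integrates the second moments of $m+\xi$ given $G_1=r/t-s$ against $t^{-1}\varphi(r/t-s)\,\nu(dr)$. Since $\nu(\{0\})=0$, dominated convergence shows that $H_w$ tends to the corresponding block for the Gaussian task, which is diagonal.

Hence $v_w\to-cBe_2$, with $c>0$ independent of $B$. The slope (1) at $(x_0,+1)$ tends to $cB\gamma\psi(0)$. Choosing $B$ large and then $\eta$ small proves part 2. ∎
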